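# Deep Linear Attention via Semidefinite Programming: Globally Optimal Training at Any Depth in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

One block of linear attention can be trained to global optimality by nuclear norm minimization, but no such guarantee is known for a stack of blocks. We show that deep linear attention is implicitly convex when its inner weights are bounded in spectral norm and its width is free. For residual cross-attention on a frozen backbone, training at any depth is a semidefinite program (SDP) of polynomial size. For self-attention whose queries, keys and values are produced by linear MLP-Mixers, training is again an SDP. Although such a network of depth $L$ has degree $3^L$, we find an $\varepsilon$-optimal one of the same depth in time polynomial in $L$, $1/\varepsilon$ and the size of the data. The choice of norm is essential: training two cross-attention blocks is NP-hard under weight decay, and under every Schatten norm except the spectral norm. The programs also identify the inductive bias. Depth acts as a *nuclear norm budget* of $3^L$, and the depth needed to fit Boolean labels with constant margin is within two of the base-3 logarithm of their quantum query complexity.

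## 1 Introduction

Transformers owe much of their power to depth, since each attention block works on representations computed by earlier blocks. The convex theory of attention stops at the first block. Sahiner et al. (2022) showed that one block of linear self-attention, MLP-Mixer or Fourier neural operator (FNO), trained with weight decay, is a linear model with a nuclear norm penalty. This gives both a global training algorithm and a description of the inductive bias. They left deeper networks open.

There are two obstacles. A stack of $L$ linear self-attention blocks is a polynomial of degree $3^L$, so its coefficients are too many to serve as convex variables. Moreover, weight decay no longer induces a convex penalty on them.

We keep weight decay on the first and last matrices and bound the inner weights in spectral norm. Such bounds are imposed by spectral normalization (Miyato et al., 2018) and, implicitly, by the Muon optimizer with decoupled weight decay (Chen et al., 2025). Our convex variables are Gram matrices of hidden states on the training set. A matrix of spectral norm at most one can map one list of vectors to another exactly when their Gram matrices are ordered in the semidefinite order, so the weights can be eliminated.

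We prove the following.

- **Deep self-attention.** With linear MLP-Mixers as projections, training is an SDP at every depth (Theorem 3.1). It has an approximation scheme that is polynomial in the depth, the dimensions and the sample size together (Theorem 3.2).
- **Inductive bias.** Depth is a nuclear norm budget (Theorem 3.3) and measures quantum query complexity (Corollary 3.4). The class needs roughly the square root of the samples that a kernel method needs (Theorem 3.5).
- **Other blocks and norms.** Residual stacks of linear cross-attention, gated ReLU and FNO blocks are SDPs of polynomial size (Theorem 4.1). With any other Schatten norm, two blocks are NP-hard to train (Theorem 4.2).

To our knowledge, these are the first polynomial-time global training guarantees for multi-layer attention on arbitrary data. They do not cover trainable softmax or ReLU scores.

### 1.1 Related Work

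**Convex neural networks.** Two-layer networks have exact convex forms for ReLU (Pilanci & Ergen, 2020; Prakhya et al., 2025) and quadratic activations (Bartan & Pilanci, 2021). Standard deep networks with weight decay can have a duality gap. Wang et al. (2023) remove it by using parallel branches and a different penalty, without obtaining a general polynomial-time algorithm. Aslan et al. (2014) use layerwise kernel matrices in a convex relaxation of deep models.

**Training attention.** Ergen et al. (2022) convexify a block whose attention matrix does not depend on the input. Yau et al. (2024) learn one layer of multi-head linear attention in polynomial time. Global convergence results for several layers assume a linear regression model for the data (Gatmiry et al., 2024; Goel et al., 2026).

**Quantum query algorithms.** We borrow two tools from this field. The first is the description of a $T$-query algorithm by $T$ Gram matrices (Barnum et al., 2003; Barnum, 2007), which is closely related to completely bounded forms (Arunachalam et al., 2019; Gribling & Laurent, 2019). The second is the reusable catalyst of Belovs & Yolcu (2023). Evaluating a long product in logarithmic depth is also a familiar use of transformers (Liu et al., 2023). Beyond connecting these ideas to training, we add two steps. An averaging argument replaces the $T$ Gram matrices by a number independent of $T$, without lengthening the computation. A recursion of fixed width then runs a catalyst $T$ times in $\log_3T$ layers.

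## 2 Preliminaries

The inputs are token matrices $X_1,\dots,X_n\in\mathbb R^{s\times d}$, and the predictions are $\hat Y_i\in\mathbb R^{r\times c}$. Put $N=nr$. Any matrix $Z$ with $N$ rows is split into blocks $Z_{[i]}$ of $r$ rows, one per sample. The stacked predictions are $\hat Y\in\mathbb R^{N\times c}$, and the total loss $\mathcal L(\hat Y)\ge0$ is convex. The weight decay parameter is $\beta>0$, and $\omega:=1+2\mathcal L(0)/\beta$.

In approximation statements, $\mathcal L$ is $\Lambda$-Lipschitz for the Frobenius norm. In running time statements, the data are rational and $\mathcal L$ can be evaluated in polynomial time.

A *contraction* is a matrix with spectral norm $\|\cdot\|_2\le1$, and $\oplus$ is the block diagonal sum. All our convex programs use the objective and the readout matrix

$$
\mathcal J:=\mathcal L(\hat Y)+\frac\beta2(\operatorname{tr}P+\operatorname{tr}P'),\qquad
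\mathcal R(K):=\begin{bmatrix}K&\hat Y\\ \hat Y^\top&P'\end{bmatrix}.
$$

Here $\hat Y$ is a variable, and $P,P'$ stand for Gram matrices of the first and last weights.

### 2.1 Implicit Convexity of a Layer of Heads

Let $\mathcal T:\mathbb R^{N\times d_h}\to\mathbb R^{N\times d_h'}$ be a linear map, which may depend on the data in any way. We think of it as one head acting on the whole training set. For head inputs $Z_1,\dots,Z_m$, put

$$
M=\sum_j\operatorname{vec}(Z_j)\operatorname{vec}(Z_j)^\top,\quad
\mathcal A(M)=\sum_jZ_jZ_j^\top,\quad
\mathcal B(M)=\sum_j\mathcal T(Z_j)\mathcal T(Z_j)^\top. \tag{1}
$$

The entries of $ZZ^\top$ and $\mathcal T(Z)\mathcal T(Z)^\top$ are quadratic forms in $Z$, so $\mathcal A$ and $\mathcal B$ are explicit linear functions of $M$. Every $M\succeq0$ arises from $m=Nd_h$ heads, and $\operatorname{tr}\mathcal A(M)=\operatorname{tr}M$. We write $\Delta=\mathcal B-\mathcal A$.

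## 3 Implicit Convexity of Deep Self-Attention

A *normalized mixer* is a linear MLP-Mixer with a bias,

$$
\mathcal M(H)=\sum_{j=1}^mU_jHW_j+U_0W_0=U\,(H\oplus\dots\oplus H\oplus I)\,W,
$$

whose stacked weights $U$ and $W$ are contractions. The number of terms and the matrix sizes are free, so a mixer may change the number of tokens. One may view it as a layer of attention heads whose scores $U_j$ depend only on positions.

A *normalized network* of depth $L$ uses three such mixers in each layer to form its queries, keys and values:

$$
H_i^0=S_i,\qquad
H_i^l=\mathcal M_Q^l(H_i^{l-1})\,\mathcal M_K^l(H_i^{l-1})^\top\mathcal M_V^l(H_i^{l-1}),\qquad
\hat Y_i=EH_i^LR. \tag{2}
$$

The matrix $E$ pools the tokens and $R$ is the readout. Token mixing inside the projections is also used by Linformer (Wang et al., 2020) and CvT (Wu et al., 2021).

The inputs $S_i$ can be any symmetric contractions. Our default is $S_i=\begin{bmatrix}0&X_i\\X_i^\top&0\end{bmatrix}$, with the data scaled so that $\|X_i\|_2\le1$. A normalized mixer recovers $X_i$ from $S_i$.

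The model contains ordinary multi-head linear self-attention, $H\mapsto\sum_jHA_jH^\top HB_j$, whenever $A=[A_1\cdots A_m]$ and $B=[B_1^\top\cdots B_m^\top]^\top$ are contractions. To see this, take the three mixers $HA$, $I_m\otimes H$ and $(I_m\otimes H)B$. A direct sum with the product $H\cdot I\cdot I$ then gives every convex combination of this layer with a skip connection.

The training problem, over all widths, is

$$
p_L^*:=\inf\ \mathcal L(\hat Y)+\frac\beta2\left(\|E\|_F^2+\|R\|_F^2\right). \tag{3}
$$

In this section, (1) is used with the head map $\mathcal T(Z)_{[i]}=Z_{[i]}S_i$.

**Theorem 3.1.** *Let $L\ge1$ and $T=3^L$. The non-convex problem (3) is equivalent to the convex program*

$$
\begin{aligned}
p_L^*=\min\ \mathcal J\quad\text{s.t.}\quad
&P\succeq0,\quad K_0=\mathbf 1_n\mathbf 1_n^\top\otimes P,\quad\mathcal R(K_T)\succeq0,\\
&M_t\succeq0,\quad\mathcal A(M_t)\preceq K_{t-1},\quad K_t\preceq K_{t-1}+\Delta(M_t)\quad(1\le t\le T).
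\end{aligned} \tag{4}
$$

*Every network gives a feasible point, and every feasible point gives a network, with the same predictions and no larger objective. Hidden matrices with at most $TN$ rows and columns suffice.*

The matrix $K_t$ is a learned kernel on the training set. Each step selects a part $\mathcal A(M_t)$ of that kernel, passes it through the data, and replaces it by $\mathcal B(M_t)$. The rest is carried along unchanged.

Program (4) is exponentially long in $L$. Our main result removes this dependence.

**Theorem 3.2.** *There is an algorithm that returns a normalized network of depth $L$ with objective at most $p_L^*+\varepsilon$. Its running time, and hence the size of the network, is polynomial in $L$, $1/\varepsilon$, $\omega$, $\Lambda$ and the encoding length of the training set.*

Neither the depth nor the norm bounds are relaxed. The returned network competes with normalized networks of every width, including the ordinary linear transformers described above.

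The proof averages delayed copies of an optimal sequence $K_t$, which makes the sequence vary slowly. A short SDP can then describe it by long segments that each repeat a single step. Self-attention carries out the repetitions by tripling.

### 3.1 The Inductive Bias of Depth

Up to a few layers, the whole sequence can be replaced by one matrix. Define

$$
\varphi(t):=\min\ \mathcal J\quad\text{s.t.}\quad
P,M\succeq0,\quad\mathcal R\big(\mathbf 1_n\mathbf 1_n^\top\otimes P+\Delta(M)\big)\succeq0,\quad
\|M\|_*\le t\,n\operatorname{tr}P. \tag{5}
$$

**Theorem 3.3.** *For all integers $L\ge1$ and $k\ge0$,*

$$
p^*_{L+k}-3^{-k/2}\,\frac{\Lambda\sqrt n\,\mathcal L(0)}{\beta}\ \le\ \varphi(3^L)\ \le\ p_L^*.
$$

*The first inequality is witnessed by a network with $4N\times4N$ hidden matrices. All its layers after the first have the same weights, and these depend only on $N$.*

For an average of 1-Lipschitz sample losses one can take $\Lambda\sqrt n=1$. The nuclear norm of the one-block theory thus reappears, and each layer triples its budget. At the price of $O(\log(\omega/\varepsilon))$ extra layers, only the first layer, $E$ and $R$ need to be trained.

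Program (5) is a form of the quantum adversary bound (Belovs & Yolcu, 2023). The connection determines which labels need depth. Let $X=\operatorname{diag}(z)$ with $z\in\mathcal D\subseteq\{\pm1\}^s$, and let $y:\mathcal D\to\{\pm1\}$ be non-constant. Write $\mathsf Q(y)$ for its quantum query complexity with error $1/3$. Write $L(y)$ for the least depth $L\ge1$ of a scalar normalized network $f$ with $\|E\|_F,\|R\|_F\le1$ and $yf\ge1/3$ on $\mathcal D$.

**Corollary 3.4.** $\ \log_3\mathsf Q(y)\le L(y)\le\lceil\log_3(2\mathsf Q(y))\rceil$.

For example, OR has $\mathsf Q=\Theta(\sqrt s)$, while majority and parity have $\mathsf Q=\Theta(s)$ (see Beals et al., 2001). Detecting a marked token therefore takes $\frac12\log_3s+O(1)$ layers, and a majority vote takes $\log_3s+O(1)$. No amount of width lowers either number.

A polynomial kernel also fits functions of degree $3^L$ efficiently, but it has a different bias.

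**Theorem 3.5.** *Suppose the inputs lie in a linear space of dimension $d_S$. Put $k=(3^L+1)/2$ and $\Gamma=\binom{d_S+k}{k}$. On any $n$ inputs, the scalar normalized networks of depth $L$ with $\|E\|_F,\|R\|_F\le1$ have Rademacher complexity at most $\sqrt{8\Gamma\log(2\Gamma)/n}$.*

For $X=\operatorname{diag}(z)$ and fixed $T=3^L$, the class is thus learnable to constant accuracy from $\tilde O(s^{(T+1)/2})$ samples. It contains all $\binom sT$ parities of size $T$, which are orthonormal for uniform $z$. A kernel predictor lies in an $n$-dimensional space that does not depend on the labels. By Bessel's inequality, its squared error averaged over these parities is at least $1-n/\binom sT$. This standard argument shows that kernels need $\Omega(s^T)$ samples.

## 4 Alternative Mixing Mechanisms and Regularizers

### 4.1 Cross-Attention, Gated ReLU and FNO

In transfer learning, a stack of blocks often draws its keys and values from a frozen backbone while its queries evolve. Here no mixers are needed, and the exact program is already short.

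Let $X\in\mathbb R^{N\times d_0}$ hold the initial queries, which may be the tokens themselves or a constant class token. For fixed $\alpha_l\in\{0,1\}$ and linear head maps $\mathcal T_l$, consider

$$
H_0=XE,\qquad H_l=\alpha_lH_{l-1}+\sum_{j=1}^m\mathcal T_l(H_{l-1}A_{lj})B_{lj},\qquad\hat Y=H_LR, \tag{6}
$$

where $H_l\in\mathbb R^{N\times D}$. The following blocks may be stacked in any order.

| Block | $\mathcal T(Z)_{[i]}$ |
|---|---|
| Linear cross-attention | $Z_{[i]}X_i^\top X_i$ |
| Gated ReLU cross-attention, fixed mask $G_i$ | $(G_i\odot Z_{[i]}X_i^\top)X_i$ |
| Gated ReLU MLP, pooling, or frozen softmax scores $G_i$ | $G_iZ_{[i]}$ |
| Linear FNO | all circular shifts of $Z_{[i]}$, side by side |

Several gates in one layer are handled by concatenating their heads into a single map $\mathcal T_l$. Let $p^*_{CA}$ be the infimum of the objective in (3) when the stacked matrices $A_l=[A_{l1}\cdots A_{lm}]$ and $B_l=[B_{l1}^\top\cdots B_{lm}^\top]^\top$ are contractions.

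**Theorem 4.1.** *For $m\ge Nd_h$ and $D\ge d_0+2N$, training (6) is equivalent to the convex program*

$$
\begin{aligned}
p^*_{CA}=\min\ \mathcal J\quad\text{s.t.}\quad
&P\succeq0,\quad K_0=XPX^\top,\quad\mathcal R(K_L)\succeq0,\\
&M_l\succeq0,\quad\mathcal A(M_l)\preceq K_{l-1},\quad
\begin{bmatrix}K_{l-1}&C_l\\C_l^\top&K_l\end{bmatrix}\succeq0,\\
&K_l-\alpha_l(C_l+C_l^\top)+\alpha_l^2K_{l-1}\preceq\mathcal B_l(M_l)\qquad(1\le l\le L).
\end{aligned} \tag{7}
$$

*Weights with objective at most $p^*_{CA}+\varepsilon$ can be computed in time polynomial in $L$, $\log(1/\varepsilon)$ and the encoding length of the problem.*

This extends the one-block theory. Take one linear block, with $\alpha_1=0$, the tokens as queries and $D\ge\max(d,c)$. The products $EA_{1j}$ and $B_{1j}R$ are the merged weights of Sahiner et al. (2022, Theorem 3.1). By the polar decomposition, the least penalty in (3) that produces given merged weights is exactly their weight decay.

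### 4.2 Weight Decay

It is natural to ask whether the inner matrices could carry weight decay as well. Let $\|\cdot\|_{S_q}$ be the Schatten $q$-norm. In the *constrained* variant of (6), we require $\|A_l\|_{S_q},\|B_l\|_{S_q}\le1$. In the *penalized* variant, we drop the constraints and add $\frac\beta2\sum_l(\|A_l\|_{S_q}^2+\|B_l\|_{S_q}^2)$ to the objective. Ordinary weight decay is the penalized variant with $q=2$.

**Theorem 4.2.** *Fix $1\le q<\infty$. For two linear cross-attention blocks with $\alpha_1=\alpha_2=0$ and the absolute loss, it is NP-hard to approximate the optimal value of either variant to inverse polynomial accuracy. This holds at every width, including unlimited width.*

Unless P = NP, the spectral norm is therefore the only Schatten norm for which the stacks (6) can always be trained in polynomial time. The reason is that $\|W\oplus W'\|_2=\max(\|W\|_2,\|W'\|_2)$, so inner layers can run two computations side by side at no cost. Every other Schatten norm charges for the second computation, and the data can then force a weight matrix to have rank one.

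## 5 Conclusion

Under spectral norm bounds, deep linear attention has exact convex forms and can be trained globally in polynomial time. The same programs show what depth contributes. The exponents in our running times are large, so practical solvers remain to be found. We do not know whether deep self-attention stays tractable when the returned network may not mix tokens in its projections. Trainable softmax scores also remain open.

# Appendix

## A Proofs

### A.1 Preliminaries

The proofs for Section 3 have three common steps.

1. Write the network as a product of mixers of its input (Lemma A.2).
2. Describe each factor by inequalities between Gram matrices (Lemma A.3).
3. Implement a long run of equal steps with few layers (Lemma A.4).

**Lemma A.1.** *(a) (Douglas, 1966.) $FF^\top\preceq HH^\top$ if and only if $F=HW$ for a contraction $W$.*

*(b) If $\mathcal R(HH^\top)\succeq0$, then $\hat Y=HR$ for some $R$ with $\|R\|_F^2\le\operatorname{tr}P'$. Conversely, $\hat Y=HR$ and $P'=R^\top R$ give $\mathcal R(HH^\top)\succeq0$.*

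*Proof.* (a) The inequality says that $H^\top x\mapsto F^\top x$ is well defined and does not increase norms. Extend this map by zero on the orthogonal complement of its domain, and call it $W^\top$. The converse follows from $WW^\top\preceq I$.

(b) Factor $\mathcal R(HH^\top)=\begin{bmatrix}F\\G\end{bmatrix}\begin{bmatrix}F\\G\end{bmatrix}^\top$. Write $F=HW$ by (a), and take $R=WG^\top$. For the converse, use the factorization with $F=H$ and $G=R^\top$. ∎

Normalized mixers are closed under composition and direct sums, because products and direct sums of contractions are contractions. They include the constant $I$ and the extraction of submatrices.

A *word of length $T$* is a function $S\mapsto\mathcal M_1(S)\cdots\mathcal M_T(S)$ of a symmetric matrix, where each $\mathcal M_t$ is a normalized mixer. Its value at a contraction is a contraction.

Call a function $F$ of the input *available* from a hidden matrix $H$ if both $F$ and $F^\top$ are normalized mixers of $H$. Availability is preserved by transposition, direct sums and normalized mixers. Since $S$ is symmetric, it is available from itself.

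**Lemma A.2.** *(a) If $F_1,F_2,F_3$ are available from $H$, then one layer maps $H$ to $F\oplus F^\top$, where $F=F_1F_2F_3$.*

*(b) In any normalized network, $H^L$ is a word of length $3^L$. Conversely, for $L\ge1$, every word $F$ of length $3^L$ occurs as $H^L=F\oplus F^\top$.*

*Proof.* (a) Use the queries $F_1\oplus F_3^\top$, the keys $F_2^\top\oplus F_2$ and the values $F_3\oplus F_1^\top$.

(b) Words of a given length are closed under transposition, because $S$ is symmetric. They are closed under direct sums, taken factor by factor, and they include the constant $I$. They are therefore closed under normalized mixers, since $U$ and $W$ can be absorbed into the end factors. So each layer triples the length.

For the converse, apply (a) to direct sums. One layer then multiplies any number of available triples and leaves all the products available. A ternary tree of depth $L$ computes the word. ∎

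For matrices $\Phi,\Phi'$ with $N$ rows, we say that $F$ *sends* $\Phi$ to $\Phi'$ if $\Phi_{[i]}F(S_i)=\Phi'_{[i]}$ for every $i$.

**Lemma A.3.** *Some normalized mixer sends $\Phi$ to $\Phi'$ if and only if there is $M\succeq0$ with*

$$
\mathcal A(M)\preceq\Phi\Phi^\top,\qquad\Phi'\Phi'^\top\preceq\Phi\Phi^\top+\Delta(M).
$$

*Proof.* A mixer with weights $U,W$ sends $\Phi$ to $\Phi'$ exactly when

$$
\Phi U=[Z_1,\dots,Z_m,Z_0],\qquad\Phi'=[\mathcal T(Z_1),\dots,\mathcal T(Z_m),Z_0]\,W.
$$

By Lemma A.1(a), contractions $U,W$ with these properties exist if and only if

$$
\mathcal A(M)+Z_0Z_0^\top\preceq\Phi\Phi^\top,\qquad\Phi'\Phi'^\top\preceq\mathcal B(M)+Z_0Z_0^\top,
$$

where $M$ is given by (1). These imply the stated inequalities. Conversely, given $M$, factor it as in (1) and take $Z_0=(\Phi\Phi^\top-\mathcal A(M))^{1/2}$. ∎

In the next lemma, $V$ is a catalyst in the sense of Belovs and Yolcu: it is used at every step and returned unchanged. The recursion keeps the width fixed as the number of steps grows.

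**Lemma A.4.** *Let $\Xi,\Theta\in\mathbb R^{N\times N}$, $M\succeq0$ and $k\ge1$ satisfy*

$$
\Theta\Theta^\top\preceq\Xi\Xi^\top+3^k\Delta(M).
$$

*Put $V=\mathcal A(M)^{1/2}$. There is a normalized network of depth $k$, with $4N\times4N$ hidden matrices, that outputs $F\oplus F^\top$, where $F$ sends $[\Xi,V]$ to $[\Theta,V]$. Its layers after the first are identical and depend only on $N$.*

*Proof.* By Lemma A.3, applied with the given $M$, some normalized mixer $F_0$ sends $[3^{-k/2}\Xi,V]$ to $[3^{-k/2}\Theta,V]$.

For a $2N\times2N$ matrix $F$ and $j\in\{1,2,3\}$, define a $4N\times4N$ matrix $F^{(j)}$ on four blocks of $N$ columns. It acts as $F$ on blocks $j$ and $4$, and as the identity on the other two. Let $\Omega$ be the matrix with

$$
[\xi,v]\,\Omega=[\xi/\sqrt3,\ \xi/\sqrt3,\ \xi/\sqrt3,\ v].
$$

Then $\Omega\Omega^\top=I$. Set $\Psi(F)=\Omega F^{(1)}F^{(2)}F^{(3)}\Omega^\top$. If $[\xi,v]F=[\theta,v]$, then

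$$
[\sqrt3\xi,v]\,\Psi(F)=[\xi,\xi,\xi,v]\,F^{(1)}F^{(2)}F^{(3)}\Omega^\top=[\theta,\theta,\theta,v]\,\Omega^\top=[\sqrt3\theta,v].
$$

Hence the $k$-fold iterate $\Psi^k(F_0)$ sends $[\Xi,V]$ to $[\Theta,V]$.

The three factors $\Omega F^{(1)}$, $F^{(2)}$ and $F^{(3)}\Omega^\top$ are fixed normalized mixers of $F$. By Lemma A.2(a), one fixed layer maps $F\oplus F^\top$ to $\Psi(F)\oplus\Psi(F)^\top$. The first layer is this layer composed with the mixer $S\mapsto F_0(S)\oplus F_0(S)^\top$. ∎

**Solving the programs.** We use the ellipsoid method in the following form (Grötschel et al., 1988, Chapter 4). Suppose a convex body has a polynomial-time membership test, and we know a ball inside it and a ball containing it. Then a polynomial-time computable convex Lipschitz function can be minimized over the body to accuracy $\varepsilon$, in time polynomial in the encoding lengths and $\log(1/\varepsilon)$.

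Moving the solution slightly towards the inner center makes every matrix inequality hold with margin $2^{-\mathrm{poly}}$. The matrices that our constructions invert or factor then have eigenvalues between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The predictions are $2^{\mathrm{poly}}$-Lipschitz in the weights. So the weights can be computed to polynomially many bits, and shrunk slightly to remain contractions, at negligible cost in the objective.

### A.2 Proof of Theorem 3.1

Given a network, write $H^L=\mathcal M_1\cdots\mathcal M_T$ by Lemma A.2. Let $\Phi_0=\mathbf 1_n\otimes E$, and let $\mathcal M_t$ send $\Phi_{t-1}$ to $\Phi_t$. Then $\hat Y=\Phi_TR$. Put $P=EE^\top$, $P'=R^\top R$ and $K_t=\Phi_t\Phi_t^\top$. Lemmas A.3 and A.1(b) give a feasible point of (4) with the same objective.

Conversely, take a feasible point. The constraints imply $K_t\succeq0$ for all $t$. Put $E=P^{1/2}$, $\Phi_0=\mathbf 1_n\otimes E$, and $\Phi_t=K_t^{1/2}$ for $t\ge1$. Lemma A.3 gives mixers that send $\Phi_{t-1}$ to $\Phi_t$, and Lemma A.1(b) gives $R$. Lemma A.2 turns the product of the mixers into a network of depth $L$, after $E$ and $R$ are padded with zeros. The first hidden matrix is the largest. It consists of $2T/3$ blocks of size at most $N\times N$.

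Since $\|S_i\|_2\le1$, we have $\operatorname{tr}\Delta(M)\le0$ for $M\succeq0$. Every feasible point therefore satisfies

$$
\operatorname{tr}K_t\le n\operatorname{tr}P,\qquad\operatorname{tr}M_t\le\operatorname{tr}K_{t-1}\le n\operatorname{tr}P. \tag{8}
$$

The zero point is feasible with objective $\mathcal L(0)$. We may thus restrict to $\operatorname{tr}P+\operatorname{tr}P'\le2\mathcal L(0)/\beta$. This set is compact by (8), so the minimum is attained. ∎

### A.3 Proof of Theorem 3.2

Let $\nu\ge1$ be the least integer with $3^\nu\ge20nN\omega^2\Lambda^2/\varepsilon^2$. Put

$$
\delta=3^{-\nu},\qquad\kappa=n\omega,\qquad\eta=5\delta\kappa.
$$

Then $\Lambda\sqrt{N\eta\omega}\le\varepsilon/2$. Assume first that $L\ge3\nu$. Put $J=9^\nu$ and $\ell=3^{L-2\nu}$, so that $J\ell=T$. The algorithm solves

$$
\begin{aligned}
\min\ \mathcal J\quad\text{s.t.}\quad
&P\succeq0,\quad\operatorname{tr}P+\operatorname{tr}P'\le\omega,\quad
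K_0=\mathbf 1_n\mathbf 1_n^\top\otimes P+\eta I,\quad\mathcal R(K_J)\succeq0,\\
&M_b\succeq0,\quad\mathcal A(M_b)\preceq K_{b-1},\quad\mathcal A(M_b)\preceq K_b,\\
&K_b\preceq K_{b-1}+\ell\,\Delta(M_b)\qquad(1\le b\le J).
\end{aligned} \tag{9}
$$

The number of variables does not depend on $L$.

**Step 1: the value of (9) is at most $p_L^*$.** Take an optimal point of (4). It has $\operatorname{tr}P+\operatorname{tr}P'\le\omega$, so $0\preceq K_t\preceq\kappa I$ by (8). Extend it to all integers by $K_t=K_0$ for $t<0$, $K_t=K_T$ for $t>T$, and $M_t=0$ for $t\notin[1,T]$. The inequalities

$$
\mathcal A(M_t)\preceq K_{t-1},\qquad K_t\preceq K_{t-1}+\Delta(M_t) \tag{10}
$$

then hold for every $t$.

The numbers $w=\delta T=\ell/\delta$ and $\ell'=(1+\delta)\ell$ are integers, and $J\ell'=T+w$. Define

$$
\bar K_t=\frac1w\sum_{u=0}^{w-1}K_{t-u},\qquad\bar M_t=\frac1w\sum_{u=0}^{w-1}M_{t-u}.
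$$

By linearity these averages satisfy (10). They also satisfy

$$
\bar K_0=K_0,\qquad\bar K_{J\ell'}=K_T,\qquad
\|\bar K_t-\bar K_{t-1}\|_2=\frac{\|K_t-K_{t-w}\|_2}{w}\le\frac\kappa w.
$$

Keep $P,P',\hat Y$, and set

$$
K_b'=\bar K_{b\ell'}+\eta I,\qquad M_b'=\frac1\ell\sum_{t=(b-1)\ell'+1}^{b\ell'}\bar M_t.
$$

The initial condition of (9) holds. The readout condition holds because $K_J'\succeq K_T$. Summing the second inequality of (10) over a segment gives $K_b'\preceq K_{b-1}'+\ell\Delta(M_b')$.

For either endpoint $e\in\{b-1,b\}$, the first inequality of (10) gives

$$
\mathcal A(M_b')\preceq\frac1\ell\sum_{t=(b-1)\ell'+1}^{b\ell'}\bar K_{t-1}
\preceq(1+\delta)\Big(\bar K_{e\ell'}+\frac{\kappa\ell'}{w}I\Big)
\preceq\bar K_{e\ell'}+\big(1+(1+\delta)^2\big)\delta\kappa I\preceq K_e'.
$$

Here we used $\ell'/w=(1+\delta)\delta$ and $\bar K_t\preceq\kappa I$. So the new point is feasible for (9) and has objective $p_L^*$.

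**Step 2: (9) can be solved in polynomial time.** Its feasible set is bounded, by the argument for (8). For an interior point, take $\hat Y=0$, let $P,P'$ be small positive multiples of $I$, and for $b\ge1$ take

$$
K_b=\eta\Big(1-\frac b{2J}\Big)I,\qquad M_b=\frac{\eta}{8J\ell d_h}I.
$$

Since $\mathcal A(I)=d_hI$ and $\mathcal B(I)\succeq0$, all inequalities hold with margin $2^{-\mathrm{poly}}$. The integer $\ell$ has $O(L)$ bits. We can therefore compute a feasible point with $\mathcal J\le p_L^*+\varepsilon/4$.

**Step 3: constructing the network.** For that point, put

$$
V_b=\mathcal A(M_b)^{1/2},\qquad\Xi_b=(K_{b-1}-\mathcal A(M_b))^{1/2},\qquad\Theta_b=(K_b-\mathcal A(M_b))^{1/2}.
$$

Then $\Theta_b\Theta_b^\top\preceq\Xi_b\Xi_b^\top+\ell\Delta(M_b)$. By Lemma A.4, a network of depth $L-2\nu$ makes available a word $F_b$ that sends $[\Xi_b,V_b]$ to $[\Theta_b,V_b]$.

Put $\Phi_0=[\mathbf 1_n\otimes P^{1/2},\sqrt\eta I]$ and $\Phi_b=[\Theta_b,V_b]$ for $b\ge1$. Both $\Phi_{b-1}$ and $[\Xi_b,V_b]$ have Gram matrix $K_{b-1}$. Hence $\Phi_{b-1}C_b=[\Xi_b,V_b]$ for a contraction $C_b$, and the word

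$$
F=(C_1F_1)\cdots(C_JF_J)
$$

sends $\Phi_0$ to $\Phi_J$.

Run the $J$ networks side by side, and multiply their outputs in a ternary tree of depth $2\nu$ using Lemma A.2(a). This computes $F$ at depth exactly $L$. The hidden matrices have size at most $4NJ$, and every mixer has polynomially many terms.

Lemma A.1(b) gives $R$ with $\Phi_JR=\hat Y$ and $\|R\|_F^2\le\operatorname{tr}P'$. The pooling matrix must be the same for all samples, so we use $E=[P^{1/2},0]$ and discard the block $\sqrt\eta I$ of $\Phi_0$. Each $F(S_i)$ is a contraction. The predictions therefore move by at most $\sqrt{N\eta}\,\|R\|_2\le\sqrt{N\eta\omega}$ in Frobenius norm. The objective is at most $p_L^*+3\varepsilon/4$, which leaves $\varepsilon/4$ for rounding.

**The case $L<3\nu$.** Now $T<27^\nu$ is polynomial. Solve (4) with $\eta I$ added to $K_0$ and with $\operatorname{tr}P+\operatorname{tr}P'\le\omega$. Its value is at most $p_L^*$, because adding $\eta I$ to every $K_t$ preserves the other constraints. Step 2 applies with $J=T$ and $\ell=1$. Build the network as in Section A.2, starting from the $\Phi_0$ of Step 3, and discard $\sqrt\eta I$ at the same cost. ∎

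### A.4 Proof of Theorem 3.3

Take an optimal point of (4), and put $M=\sum_tM_t$. Then $K_T\preceq K_0+\Delta(M)$, and $\|M\|_*=\operatorname{tr}M\le3^Ln\operatorname{tr}P$ by (8). This proves $\varphi(3^L)\le p_L^*$.

Now take an optimal point of (5) with $t=3^L$, which exists by the same compactness argument. Let $\Xi$ be $\mathbf 1_n\otimes P^{1/2}$, padded with zeros to $N$ columns. Let $\Theta=(\Xi\Xi^\top+\Delta(M))^{1/2}$. Apply Lemma A.4 with depth $L+k$ and the matrix $3^{-(L+k)}M$. We obtain a word that sends $[\Xi,V]$ to $[\Theta,V]$, where

$$
\|V\|_F^2=3^{-(L+k)}\operatorname{tr}M\le3^{-k}n\operatorname{tr}P.
$$

Choose $R$ with $\Theta R=\hat Y$ by Lemma A.1(b). Use $P^{1/2}$ and $R$, padded with zeros, as pooling and readout. The network then starts from $[\Xi,0]$ in place of $[\Xi,V]$. Its predictions differ from $\hat Y$ in Frobenius norm by at most

$$
\|V\|_F\|R\|_2\le3^{-k/2}\sqrt{n\operatorname{tr}P\operatorname{tr}P'}\le3^{-k/2}\sqrt n\,\mathcal L(0)/\beta.
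$$

The Lipschitz bound on $\mathcal L$ finishes the proof. ∎

### A.5 Proof of Corollary 3.4

The matrices $S$ and $\operatorname{diag}(z)$ are normalized mixers of each other. By Lemma A.2, the networks in question compute exactly the scalar functions

$$
f(z)=W_0O_zW_1\cdots O_zW_T,\qquad T=3^L,
$$

where the $W_t$ are contractions. Here $O_z=\operatorname{diag}(z)\oplus\dots\oplus\operatorname{diag}(z)\oplus I$ is one controlled phase query.

Every contraction is a block of an orthogonal matrix. Using a fresh ancilla for each $W_t$, we make $f(z)$ a diagonal entry of an orthogonal circuit with $T$ queries. The Hadamard test on that circuit outputs $+1$ with probability $(1+f(z))/2$. So margin $1/3$ implies $\mathsf Q(y)\le3^L$.

Conversely, take an optimal quantum algorithm. We may assume it is real, by storing real and imaginary parts separately. Let $\psi_z$ be its final state, and let $\Pi$ be the diagonal sign matrix that records its output. Then $f(z)=\psi_z^\top\Pi\psi_z$ has margin $1/3$ and is a word of length $2\mathsf Q(y)$. Identity factors pad it to any greater length. ∎

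### A.6 Proof of Theorem 3.5

Let $u_i\in\mathbb R^\Gamma$ list the monomials of degree at most $k$ in the coordinates of $S_i$. We may restrict to the span of the $u_i$, which only lowers the dimension. Cutting the word of Lemma A.2 in the middle gives $f(S_i)=\langle Gu_i,G'u_i\rangle$ for matrices $G,G'$ with $\|Gu_i\|,\|G'u_i\|\le1$ for all $i$.

By the theorem of Kiefer & Wolfowitz (1960), there is a probability vector $\pi$ such that $u_i^\top(\sum_j\pi_ju_ju_j^\top)^{-1}u_i\le\Gamma$ for all $i$. Change basis so that $\sum_j\frac12(\pi_j+\frac1n)u_ju_j^\top=I$. In this basis,

$$
\|u_i\|^2\le2\Gamma,\qquad\sum_iu_iu_i^\top\preceq2nI,\qquad\|G\|_F,\|G'\|_F\le1.
$$

For any signs $\sigma_i$ it follows that $\sum_i\sigma_if(S_i)\le\|\sum_i\sigma_iu_iu_i^\top\|_2$.

For symmetric matrices $Y_i$ of order at most $\Gamma$ and independent uniform signs, Tropp (2015, Theorem 4.1.1) gives

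$$
\mathbb E\Big\|\sum_i\sigma_iY_i\Big\|_2\le\Big(2\Big\|\sum_iY_i^2\Big\|_2\log(2\Gamma)\Big)^{1/2}.
$$

With $Y_i=u_iu_i^\top$ we have $\|\sum_iY_i^2\|_2\le4\Gamma n$. Dividing by $n$ gives the claim. ∎

### A.7 Proof of Theorem 4.1

Given a network, put $P=EE^\top$, $P'=R^\top R$, $K_l=H_lH_l^\top$ and $C_l=H_{l-1}H_l^\top$. Form $M_l$ from $Z_j=H_{l-1}A_{lj}$ by (1). The left side of the last constraint in (7) is the Gram matrix of $H_l-\alpha_lH_{l-1}$. Lemma A.1 shows that this point is feasible, with the same objective.

Conversely, take a feasible point, and let $E=P^{1/2}$, padded to $D$ columns. Suppose $H_{l-1}$ has been built with Gram matrix $K_{l-1}$. Since $D\ge2N$, the block matrix in (7) is the Gram matrix of $\begin{bmatrix}F\\G\end{bmatrix}$ for some $F,G\in\mathbb R^{N\times D}$. As $FF^\top=H_{l-1}H_{l-1}^\top$, there is an orthogonal $O$ with $FO=H_{l-1}$. Put $H_l=GO$. Then $H_lH_l^\top=K_l$ and $H_{l-1}H_l^\top=C_l$.

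Factor $M_l$ as in (1). Lemma A.1(a) gives contractions with

$$
H_{l-1}A_l=[Z_1,\dots,Z_m],\qquad H_l-\alpha_lH_{l-1}=[\mathcal T_l(Z_1),\dots,\mathcal T_l(Z_m)]B_l. \tag{11}
$$

This is layer $l$ of (6). Lemma A.1(b) supplies $R$.

Let $\tau$ bound the operator norms of the $\mathcal T_l$. The constraints give $\operatorname{tr}M_l\le\operatorname{tr}K_{l-1}$ and $\operatorname{tr}K_l\le2(1+\tau^2)\operatorname{tr}K_{l-1}$. So the sublevel sets are compact and the minimum is attained.

For the algorithm, add $\eta I$ to $K_0$ and to each $\mathcal B_l(M_l)$, and require $\operatorname{tr}P+\operatorname{tr}P'\le\omega$. This does not raise the optimal value. Indeed, with $a_0=1$ and $a_l=\alpha_1\cdots\alpha_l$, we can add $\eta a_l^2I$ to $K_l$ and $\eta a_{l-1}a_lI$ to $C_l$ in an optimal point.

The new feasible set has radius $2^{\mathrm{poly}}$. An interior point with margin $\eta2^{-\mathrm{poly}}$ is given by $\hat Y=0$, small positive multiples of $I$ for $P,P',M_l$, and

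$$
C_l=\alpha_lK_{l-1},\qquad K_l=\alpha_l^2K_{l-1}+\tfrac\eta2I.
$$

Solve this program to accuracy $\varepsilon/4$. Run the construction above from $\tilde H_0=[XP^{1/2},\sqrt\eta I,0]$, appending the block $\sqrt\eta I$ to the head outputs in (11). The resulting states $\tilde H_l$ satisfy (6) up to an error of Frobenius norm at most $\sqrt{N\eta}$ in each layer and at the input. For the actual states $H_l$, the errors $e_l=\|H_l-\tilde H_l\|_F$ obey

$$
e_0\le\sqrt{N\eta},\qquad e_l\le(1+\tau)e_{l-1}+\sqrt{N\eta}.
$$

The loss therefore changes by at most $\Lambda(L+1)(1+\tau)^L\sqrt{N\eta\omega}$. This is below $\varepsilon/2$ for an $\eta$ with polynomially many bits. ∎

### A.8 Proof of Theorem 4.2

We reduce from not-all-equal 3-SAT with three distinct literals per clause, which is NP-complete (Schaefer, 1978). The question is whether some assignment gives every clause both a true and a false literal.

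Let the formula have $\nu$ variables, and index $s=d=2\nu$ coordinates by the literals. A set $C$ of literals gives the input $X_C=\operatorname{diag}(\mathbf 1_C)$. Each sample has the single initial query $1$ and a scalar label:

| Set $C$ | Label $y_C$ |
|---|---|
| all literals | $1$ |
| each single literal | $0$ |
| each complementary pair | $1/\nu^2$ |
| each clause | $2/\nu^2$ |

Put $\Pi_C=I_m\otimes X_C$. The network computes

$$
f(C)=a^\top\Pi_CW\Pi_Cb,\qquad a^\top=EA_1,\quad W=B_1A_2,\quad b=B_2R.
$$

If $a,b$ are unit vectors and $W=ab^\top$, then $f(C)=u(C)v(C)$. Here $u(C)=\|\Pi_Ca\|^2$ and $v(C)=\|\Pi_Cb\|^2$ are probability measures on the literals.

Let $\beta=(\gamma/\nu^4)^{2\lceil q\rceil}$ for a small rational constant $\gamma>0$. Put $p_0=\beta$ in the constrained variant and $p_0=3\beta$ in the penalized variant.

**A satisfiable formula has value at most $p_0$.** Let $u$ be uniform on the true literals and $v$ uniform on the false ones. This fits every label exactly. It is realized with one head per block and $D=1$, by $E=R=1$, $A_1=a^\top$, $B_1=a$, $A_2=b^\top$ and $B_2=b$, where $a,b$ are the entrywise square roots of $u,v$. All six matrices have rank one and norm one. Padding with zeros gives any larger width.

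**An objective of at most $(1+\beta)p_0$ implies satisfiability.** The implied constants below depend only on $q$. Every label is fitted to within $6\beta$. The inequality of arithmetic and geometric means bounds the product of the six norms by $(1+\beta)^3$ in both variants. Hence

$$
\|a\|\,\|W\|_{S_q}\|b\|\le(1+\beta)^3.
$$

The first sample gives $a^\top Wb\ge1-6\beta$, so this product is $1+O(\beta)$. Rescale $a$, $W$ and $b$ to norm one. All labels remain fitted to within $O(\beta)$.

The top two singular values of $W$ now satisfy $\sigma_1\ge1-O(\beta)$ and $\sigma_2^q\le1-\sigma_1^q=O(\beta)$. This is where $q<\infty$ is used. Let $W'$ be the leading rank-one term of $W$. Then

$$
\|W-W'\|_2=O(\beta^{1/q}),\qquad\|W'-ab^\top\|_F^2\le2-2a^\top W'b=O(\beta^{1/q}).
$$

So $\|W-ab^\top\|_2=O(\theta)$, where $\theta=\beta^{1/(2q)}\le\gamma/\nu^4$. It follows that $u(C)v(C)=y_C+O(\theta)$ for every sample.

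The singleton samples give $\min(u(x),v(x))=O(\sqrt\theta)$ for each literal $x$. Call $x$ true if $u(x)\ge v(x)$, and false otherwise. If a complementary pair or a clause $C$ were all true or all false, then $u(C)v(C)=O(\sqrt\theta)=O(\sqrt\gamma/\nu^2)$. For small $\gamma$ this contradicts $y_C\ge1/\nu^2$. The truth values are therefore consistent, and every clause has both a true and a false literal.

The optimal values in the two cases differ by at least $\beta^2$, and $1/\beta$ is polynomial in $\nu$. ∎
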